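\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\renewcommand\theenumi{(\roman{enumi})}
\renewcommand\labelenumi{\rm(\roman{enumi})}

\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\uh}{\underline{h}}

\begin{document}

\title{\bfseries Minimal lifting for DC splitting:\\ the concave part costs one vector}
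\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The doubly relaxed forward-Douglas--Rachford splitting of Dao, Pham, and Tung handles a nonsmooth concave term by storing one vector more than the Davis--Yin splitting. We prove that this cost is unavoidable. Our setting is the minimization of a sum of $m$ smooth functions and one nonsmooth function, all accessed only through proximity operators, and a difference-of-convex (DC) term accessed only through gradients and subgradients. We allow any scheme that combines finitely many such evaluations with fixed scalar coefficients. The least number of vectors that must be carried between iterations, for subsequential convergence from every starting state, is exactly $m+1$. It drops to $m$, the value known from the convex theory, when either nonsmooth term has a Lipschitz gradient with a known constant. Schemes with $m$ vectors and the correct fixed points exist, but each of them diverges exponentially on a strongly convex quadratic problem in $\R^3$. The obstruction is also quantitative. If the concave part has an $L$-Lipschitz gradient, and the stepsizes and a nondegeneracy constant stay bounded away from zero, then a scheme with $m$ vectors needs order $\log L$ evaluations per iteration, and this order is attained.
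\end{abstract}

{\small\noindent{\bf Mathematics Subject Classification (MSC 2020):} 90C26, 49M27, 65K05.}

\section{Introduction}

This paper is about the memory needed by splitting algorithms for
\begin{align}\label{eq:prob}
\min_{x\in\cH}\ F(x):=\sum_{i=1}^m f_i(x)+g(x)+\bar h(x)-\uh(x).
\end{align}
Here $\cH$ is a finite-dimensional real Hilbert space, $m\geq1$, the functions $f_i$ and $\bar h$ have Lipschitz gradients, $g$ is proper and lower semicontinuous, and $\uh$ is finite and convex. An algorithm may evaluate proximity operators of the $f_i$ and $g$, gradients of $\bar h$, and subgradients of $\uh$. For $m=1$ and $f=f_1$, Dao, Pham, and Tung \cite{DPT} introduced the \emph{doubly relaxed forward-Douglas--Rachford splitting} (DRFDR)
\begin{align}\label{eq:DRFDR}
\left\{\begin{aligned}
x_{n+1}&\in\prox_{\gamma f}(z_n),\qquad y_n^*\in\partial\uh(y_n),\\
y_{n+1}&\in\prox_{\theta\gamma g}\big((\theta+1)x_{n+1}-\theta z_n-\theta\gamma\nabla\bar h(x_{n+1})+\theta\gamma y_n^*\big),\\
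z_{n+1}&=z_n+\eta(y_{n+1}-x_{n+1}).
\end{aligned}\right.
\end{align}
It passes the pair $(y_n,z_n)$ from one iteration to the next, as does the four-operator splitting of Alcantara, Lee, and Takeda \cite{ALT}. The Davis--Yin splitting \cite{DY} passes only $z_n$. That suffices for a smooth nonconvex forward term \cite{BZ}, and for the DC programs with smooth concave part in \cite{CHZ}. One may therefore hope to obtain the result of \cite{DPT} with a single vector.

The number of vectors passed between iterations is the \emph{lifting} of a scheme. Ryu \cite{Ryu} showed that three maximally monotone operators require lifting two. Malitsky and Tam \cite{MT} showed that $m+1$ operators require lifting $m$ in \emph{frugal} schemes, which evaluate each operator once per iteration; see \cite{ABT} for unequal stepsizes. Morin, Banert, and Giselsson \cite{MBG} proved that cocoercive operators can be added by forward steps at no cost in lifting, and the resulting methods are characterized in \cite{ACGN}. For \eqref{eq:prob}, this theory suggests the value $m$. Its lower bounds concern only the fixed points of a scheme, and such arguments cannot give more here, since schemes with lifting $m$ and the correct fixed points exist.

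We show that the true value is $m+1$. The minimal liftings are as follows (Theorem~\ref{t:lifting}), where the coefficients of a scheme may depend on the Lipschitz constants that define the class.
\begin{center}
\begin{tabular}{l|c}
Problem class & Minimal lifting\\ \hline
$g$ and $\uh$ both allowed to be nonsmooth & $m+1$\\
$\uh$ has an $L$-Lipschitz gradient & $m$\\
$g$ has an $L$-Lipschitz gradient & $m$
\end{tabular}
\end{center}
The first row is attained by the DRFDR in a product space. Thus the DRFDR has optimal memory, and its extra vector is forced by the simultaneous presence of two nonsmooth terms. The lower bound allows any finite number of evaluations per iteration, in any order and with any fixed stepsizes. We also determine the cost of doing without the extra vector in the second row. With stepsizes at least $\gamma$ and under a nondegeneracy condition, the least number of evaluations per iteration has order $1+\log L/\log(1/\gamma)$ for small $\gamma$ (Theorem~\ref{t:calls}). We know of no earlier lifting bound for DC problems that exceeds the convex one.

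The mechanism is already visible in the most obvious attempt to save a vector.

\begin{example}[Linearizing at the wrong point]\label{ex:DY}
Replace $y_n^*$ in \eqref{eq:DRFDR} by $\nabla\uh(x_{n+1})$, so that only $z_n$ is stored. On $\R^2$, let $f(x)=\frac14(x_1+x_2)^2$, let $g$ be the indicator function of the first axis, and let $\bar h=0$ and $\uh(x)=\frac12(\frac12x_1+\beta x_2)^2$. For every $\beta$, the problem is to minimize $x_1^2/8$ on that axis. The iteration is linear, with matrix
\[
I+\eta\big[J\big((\theta+1)R-\theta I+\theta\gamma HR\big)-R\big],
\]
where $R=\prox_{\gamma f}$, $J$ projects onto the first axis, and $H=\nabla^2\uh$. Its trace is affine in $\beta$ with slope $-\eta\theta\gamma^2/(4(1+\gamma))$. Hence, for any positive $\gamma,\theta,\eta$, the spectral radius exceeds one when $\beta$ is large.
\end{example}

In the example, the harmful product is $JHR$, in which $H$ does not have $J$ on both sides. Our proof shows that all such products must cancel from the traces of a stable scheme. As a consequence, its spectrum splits in a limit into $m$ eigenvalues governed by the $f_i$ and at least one more governed by $g$ and $\uh$.

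Section~\ref{sec:prelim} defines the class of schemes. Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:upper} gives schemes that attain them, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $\partial$ for the limiting subdifferential, $\iota_S$ for the indicator function of a set $S$, and $\prox_{\gamma f}(z)$ for the set of minimizers of $f+\frac1{2\gamma}\|\cdot-z\|^2$. After scaling $F$, the gradients of the $f_i$ can be taken $1$-Lipschitz. We fix $m\geq1$ and $\ell\geq0$.

\begin{assumption}[Standing assumptions]\label{a:standing}
Each $f_i$ has a $1$-Lipschitz gradient, $\bar h$ has an $\ell$-Lipschitz gradient, $g$ is proper and lower semicontinuous, $\uh\colon\cH\to\R$ is convex, and $F$ is coercive.
\end{assumption}

Let $\cP$ be the class of instances of \eqref{eq:prob}, in all finite dimensions, that satisfy Assumption~\ref{a:standing}. For $L\geq1$, let $\cP^h_L$ and $\cP^g_L$ be the subclasses in which $\uh$ and $g$, respectively, have an $L$-Lipschitz gradient. A point $y$ is \emph{critical} if
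\[
0\in\sum_{i=1}^m\nabla f_i(y)+\partial g(y)+\nabla\bar h(y)-\partial\uh(y).
\]
The following model is that of \cite{Ryu,MT,MBG}, without the requirement of frugality.

\begin{definition}[Splitting scheme]\label{d:scheme}
A \emph{scheme with lifting $d$ and $N$ calls} acts on a state $z=(z^1,\dots,z^d)\in\cH^d$ as follows. For $j=1,\dots,N$, it forms a query $q_j$ as a linear combination of $z^1,\dots,z^d,o_1,\dots,o_{j-1}$ and receives an answer $o_j\in O_j(q_j)$. Each $O_j$ is a prescribed oracle among
\[
\prox_{\gamma_jf_1},\ \dots,\ \prox_{\gamma_jf_m},\quad \prox_{\gamma_jg},\quad \nabla\bar h,\quad \partial\uh,
\]
with stepsize $\gamma_j>0$ in the proximal cases. The components of the next state and an output $y\in\cH$ are linear combinations of $z^1,\dots,z^d,o_1,\dots,o_N$. The coefficients are real numbers. They and the stepsizes are independent of the instance, the space, and the iteration number.
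\end{definition}

A scheme is \emph{convergent} on a class if the following holds for every instance in the class, every starting state, and every choice of answers: the iteration is well defined, the states $z_n$ and outputs $y_n$ are bounded, $z_{n+1}-z_n\to0$, and every cluster point of $(y_n)$ is critical. This is the kind of conclusion proved for the DRFDR in \cite[Theorem~3.8]{DPT}.

Our lower bounds need much less. A \emph{test instance} is a member of $\cP$ in which $\cH=\R^3$, $\bar h=0$, the $f_i$ and $g$ are convex, $\uh$ is quadratic, and $F$ is strongly convex. Its oracles are single-valued and continuous, and its only critical point is the minimizer of $F$. We call a scheme
\begin{enumerate}
\item \emph{exact} on a class if, for each test instance in the class, it has a fixed point and outputs the minimizer at every fixed point;
\item \emph{stable} on a class if, for each test instance in the class whose oracles are linear maps, its iteration matrix has spectral radius at most one.
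\end{enumerate}

\begin{lemma}\label{l:conv}
A scheme that is convergent on a class is exact and stable on that class.
\end{lemma}
\begin{proof}
On a test instance, any cluster point of the states is a fixed point, by continuity and $z_{n+1}-z_n\to0$. A run started at a fixed point has a constant output, which must be critical. Finally, a matrix whose orbits are all bounded has spectral radius at most one.
\end{proof}

For $\mu\in[0,+\infty]$, $\varepsilon\geq0$, and $\lambda\in\R$, let $T(\mu,\varepsilon,\lambda)\in\R^{d\times d}$ be the iteration matrix obtained when the oracles act as the scalars
\begin{align*}
\prox_{\gamma_jf_i}=\frac1{1+\gamma_j\mu},\qquad \prox_{\gamma_jg}=\frac{\varepsilon}{\varepsilon+\gamma_j},\qquad \nabla\bar h=0,\qquad \nabla\uh=\lambda.
\end{align*}
These are the oracles of quadratics on $\R$ with curvatures $\mu$, $1/\varepsilon$, $0$, and $\lambda$. We define the \emph{gap} of the scheme by
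\[
\delta:=\max_{\mu\in[0,1]}\big|\det\big(I-T(\mu,0,0)\big)\big|.
\]
It measures how fast the state moves on the trivial problems with $g=\iota_{\{0\}}$. For instance, if some $T(\mu,0,0)$ with $\mu\in[0,1]$ has spectral radius $\varrho<1$, then $\delta\geq(1-\varrho)^d$.

We also need a standard estimate for polynomials.

\begin{lemma}\label{l:poly}
Let $\Phi$ be a polynomial in $p$ variables, of degree at most $D\geq1$ in each. Suppose that $|\Phi|\leq M$ on a product of subintervals of $[0,1]$, each of length at least $1/2$. Then the absolute values of the coefficients of $\Phi$ sum to at most $22^{pD}M$.
\end{lemma}
\begin{proof}
Take $D+1$ equally spaced nodes spanning one interval. The absolute values of the coefficients of the $j$th Lagrange polynomial sum to at most $2^D(2D)^D/(j!\,(D-j)!)$. The sum of these bounds over $j$ is $(8D)^D/D!\leq(8e)^D\leq22^D$. Now interpolate in each variable.
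\end{proof}

\section{Lower bounds on the lifting}\label{sec:lower}

We begin with the count $d\geq m$, without frugality and in a form that also describes the case of equality. The idea of modifying a function at a point that the scheme has not examined is taken from Ryu \cite{Ryu}.

\begin{lemma}[Counting fixed points]\label{l:count}
Let $L\geq1$. If a scheme is exact on $\cP^h_L$ or on $\cP^g_L$, then $d\geq m$. If it is exact on $\cP^h_L$ and $d=m$, then $T(\infty,0,0)=I$ and $\delta>0$.
\end{lemma}
\begin{proof}
Let $\vartheta=0$ for the class $\cP^h_L$ and $\vartheta=1/L$ for $\cP^g_L$. For $s>1$ and $w\in\R^m$, consider the test instance with $\uh=0$ and
\[
f_i(x)=\frac{\|x\|^2}{2s}+w_ix_1,\qquad g(x)=\frac{x_1^2}{2\vartheta s}-x_1\sum_{i=1}^mw_i,
\]
where $g$ is understood as $\iota_{\{x_1=0\}}$ if $\vartheta=0$. It belongs to the class, and its minimizer is $0$. The oracles act coordinatewise. They are linear on the second and third coordinates, and on the first coordinate
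\begin{align}\label{eq:proxs}
\prox_{\gamma_jf_i}(q)=\frac{s(q-\gamma_jw_i)}{s+\gamma_j},\qquad \prox_{\gamma_jg}(q)=\frac{\vartheta s\,(q+\gamma_j\sum_iw_i)}{\vartheta s+\gamma_j}.
\end{align}
Let $\zeta\in\R^d$ collect the first coordinates of a state. By \eqref{eq:proxs}, the first coordinates of the next state and of the $j$th query have the forms
\[
\widehat T(s)\zeta+sU(s)w\qquad\text{and}\qquad B_j(s)\zeta+sV_j(s)w,
\]
where all matrices are rational in $s$ with no pole in $[0,+\infty)$. For $s\geq0$, put
\[
W(s):=\{(\zeta,w):(I-\widehat T(s))\zeta=sU(s)w\}.
\]
For $s>1$, a fixed point exists for every $w$, and so
\begin{align}\label{eq:dimW}
\dim W(s)=m+\dim\ker(I-\widehat T(s)).
\end{align}

Let $s>1$ and $(\zeta,w)\in W(s)$. The state $(\zeta_1e_1,\dots,\zeta_de_1)$ is a fixed point, so its output is $0$. We claim that, for each $i$, some call to $f_i$ has answer $0$ at this state. If not, take a smooth compactly supported $\phi$ with $\nabla\phi(0)=e_2$ that vanishes near all answers of calls to $f_i$. For small $\tau>0$, replacing $f_i$ by $f_i+\tau\phi$ gives another test instance in the class, because $0<1/s<1$. The equations $o_j+\gamma_j\nabla f_i(o_j)=q_j$ are unaffected. Thus the state is still a fixed point with output $0$. However, all subgradients of the new objective at $0$ lie in $\tau e_2+\R e_1$, which contradicts exactness. By the claim and \eqref{eq:proxs},
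\begin{align}\label{eq:product}
\prod_{j\text{ a call to }f_i}\big(B_j(s)\zeta+sV_j(s)w-\gamma_jw_i\big)=0\qquad(i=1,\dots,m).
\end{align}

We next continue this identity to $s=0$. Clear the denominators in the equations defining $W(s)$ by a polynomial with no zero in $[0,+\infty)$. The Smith normal form then provides polynomial vectors $p_1(s),\dots,p_\nu(s)$ that are linearly independent and lie in $W(s)$ for every $s\geq0$, and that span $W(s)$ for all but finitely many $s$. Substitute any fixed linear combination of them into \eqref{eq:product}. The left-hand side is rational in $s$ and vanishes for $s>1$, so it vanishes at $s=0$. Hence every $(\zeta,w)$ in the span of $p_1(0),\dots,p_\nu(0)$ satisfies $(I-\widehat T(0))\zeta=0$, and $\zeta=0$ forces $w=0$. Together with \eqref{eq:dimW}, this gives, for some $s>1$,
\[
d\geq\dim\ker(I-\widehat T(0))\geq\nu=m+\dim\ker(I-\widehat T(s)).
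\]
So $d\geq m$. If $d=m$, then $\widehat T(0)=I$ and $I-\widehat T(s)$ is invertible. When $\vartheta=0$, we have $\widehat T(s)=T(1/s,0,0)$, and the proof is complete.
\end{proof}

The next lemma is the core of the paper. It says that, in a stable scheme with stiff $g$ and $\uh$, the traces of powers of the iteration matrix are nearly the sum of a function of the curvature of the $f_i$ and a function of the ratio of the curvatures of $\uh$ and $g$.

In the rest of this section, $\gamma\in(0,1]$ is a lower bound for all stepsizes of the scheme. We write $X\lesssim Y$ if $|X|\leq(2/\gamma)^{CN}Y$ for a constant $C$ that depends only on $m$.

\begin{lemma}[Separation of traces]\label{l:trace}
Let $L\geq(m+7)^2$, and suppose that a scheme with $d=m$ is stable on $\cP^h_L$. Let $\mu_0\in[0,1]$, $\varepsilon_L:=L^{-1/2}$, and $k\in\{1,\dots,2m\}$. Then $T_0:=T(\mu_0,0,0)$ has spectral radius at most one. Moreover, there is a polynomial $v_k$ such that, for all $\mu\in[0,1]\cup\{\infty\}$ and $r\in[0,m+1]$,
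\begin{align}
\tr T(\mu,\varepsilon_L,r/\varepsilon_L)^k&\lesssim1,\label{eq:trbound}\\
\tr T(\mu,\varepsilon_L,r/\varepsilon_L)^k-\tr T(\mu,0,0)^k-v_k(r)&\lesssim L^{-1/4}.\label{eq:trsep}
\end{align}
\end{lemma}
\begin{proof}
For unit vectors $a,b,c\in\R^3$, $\mu\geq0$, $\varepsilon>0$, and $\lambda\geq0$, consider
\begin{align}\label{eq:family}
f_i(x)=\frac{\mu_0}2\|x\|^2+\frac{\mu-\mu_0}2\langle a,x\rangle^2,\qquad
g(x)=\frac{\|x\|^2}{2\varepsilon}+\iota_{\R b}(x),\qquad
\uh(x)=\frac\lambda2\langle c,x\rangle^2.
\end{align}
Write $\sigma_1=\langle a,b\rangle$, $\sigma_2=\langle a,c\rangle$, and $\sigma=\langle b,c\rangle$. Since $F$ is finite only on $\R b$, this is a test instance in $\cP^h_L$ whenever
\begin{align}\label{eq:admissible}
\mu\leq1,\qquad\lambda\leq L,\qquad\varepsilon\lambda\sigma^2<1.
\end{align}
With $P_a=aa^\top$, and similarly for $b$ and $c$, the oracles are
\begin{align*}
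\prox_{\gamma_jf_i}&=\frac{I}{1+\gamma_j\mu_0}+\Big(\frac1{1+\gamma_j\mu}-\frac1{1+\gamma_j\mu_0}\Big)P_a,\\
\prox_{\gamma_jg}&=\frac{\varepsilon/\gamma_j}{1+\varepsilon/\gamma_j}P_b,\qquad \nabla\uh=\lambda P_c.
\end{align*}
Let $\mathbf T\in\R^{3m\times3m}$ be the iteration matrix. If $a=b=c$, then
\begin{align}\label{eq:aligned}
\mathbf T\text{ is similar to }T(\mu,\varepsilon,\lambda)\oplus T_0\oplus T_0.
\end{align}
Taking $\lambda=0$ and $\mu=\mu_0$ proves the assertion about $T_0$.

\emph{Step 1: Expansion in words.} Expand $\mathbf T^k$ using Definition~\ref{d:scheme}. Each term is the Kronecker product of an $m\times m$ matrix and a word in $P_a,P_b,P_c$, and it uses each call at most $k$ times. The empty word has trace $3$, and
\[
\tr(P_{u_1}\cdots P_{u_n})=\langle u_1,u_2\rangle\langle u_2,u_3\rangle\cdots\langle u_n,u_1\rangle.
\]
For a given word, let $n_b$ and $n_c$ count the letters $P_b$ and $P_c$, and let $e$ count the cyclically adjacent pairs formed by one $P_b$ and one $P_c$. Then $e\leq2n_b$ and $e\leq2n_c$. The contribution of the term to $\tr\mathbf T^k$ is a product of
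\begin{itemize}
\item a constant and a monomial in $\sigma_1,\sigma_2$;
\item one factor $(1+\gamma_j\mu)^{-1}-(1+\gamma_j\mu_0)^{-1}$ for each letter $P_a$;
\item one factor $(1+\varepsilon/\gamma_j)^{-1}$ for each letter $P_b$;
\item the monomial $\varepsilon^{n_b}\lambda^{n_c}\sigma^e$.
\end{itemize}
Substitute $\varepsilon=\rho^2$, $\lambda=r\beta^2$, and $\sigma=1/(\rho\beta)$. The last monomial becomes
\begin{align}\label{eq:monomial}
r^{n_c}\rho^{2n_b-e}\beta^{2n_c-e}.
\end{align}
Let $Q(\rho)$ be the product of $(1+\rho^2/\gamma_j)^k$ over the calls to $g$. It follows that
\[
Q(\rho)\tr\mathbf T^k=\Phi_\mu(r,\sigma_1,\sigma_2,\rho,\beta),
\]
where $\Phi_\mu$ is a polynomial of degree at most $2kN$ in each variable. This identity is algebraic and does not require \eqref{eq:admissible}. Let $Q_f(\mu)$ be the product of $(\mu+1/\gamma_j)^k$ over the calls to the $f_i$. Each coefficient of $\Phi_\mu$ has the form $\pi(\mu)/Q_f(\mu)$, with $\pi$ a polynomial and $\deg\pi\leq\deg Q_f\leq kN$. In particular, the limit $\Phi_\infty$ exists.

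\emph{Step 2: The part free of $\rho$ and $\beta$.} By \eqref{eq:monomial}, only words with $e=2n_b=2n_c$ contribute at $\rho=\beta=0$. The words with $n_b=n_c=0$ sum to the trace obtained by setting $P_b=P_c=0$. In any other such word, both cyclic neighbours of each $P_b$ are $P_c$, and both neighbours of each $P_c$ are $P_b$. The word therefore alternates between $P_b$ and $P_c$ and contains no $P_a$, so its contribution does not depend on $\mu$. Hence, for a polynomial $v_k$ independent of $\mu$,
\begin{align}\label{eq:constant}
\Phi_\mu(r,\sigma_1,\sigma_2,0,0)=\tr T(\mu,0,0)^k+2\tr T_0^k+v_k(r).
\end{align}

\emph{Step 3: Stability bounds the coefficients.} Let $\mu\in[0,1]$ and
\[
r,\sigma_1,\sigma_2\in[0,\tfrac12],\qquad\rho,\ \beta/\sqrt L\in[\tfrac12,1].
\]
Then $0<\sigma\leq4/\sqrt L\leq1/2$. The prescribed Gram matrix of $a,b,c$ is diagonally dominant, so such unit vectors exist in $\R^3$. Also $\lambda\leq L$ and $\varepsilon\lambda\sigma^2=r<1$, so \eqref{eq:admissible} holds. Stability gives $|\tr\mathbf T^k|\leq3m$, and thus $|\Phi_\mu|\leq3m(2/\gamma)^{kN}$ on this box. By Lemma~\ref{l:poly}, the coefficients of $\Phi_\mu$, regarded as a polynomial in
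\begin{align}\label{eq:variables}
r,\quad\sigma_1,\quad\sigma_2,\quad\rho,\quad\beta/\sqrt L,
\end{align}
are $\lesssim1$ uniformly in $\mu\in[0,1]$. If $\pi/Q_f$ is one of these coefficients, then $\pi\lesssim1$ on $[0,1]$, because $0<Q_f\leq(2/\gamma)^{kN}$ there. Since $Q_f$ is monic, the limit of $\pi/Q_f$ at infinity is a coefficient of $\pi$. Lemma~\ref{l:poly} shows that this limit is $\lesssim1$. Thus the coefficient bound also holds for $\Phi_\infty$.

\emph{Step 4: Aligning the vectors.} Now take $a=b=c$, $\rho=L^{-1/4}$, and $\beta=1/\rho$. Then $\varepsilon=\varepsilon_L$, $\lambda=r/\varepsilon_L$, and both of the last two variables in \eqref{eq:variables} equal $L^{-1/4}$. The number of monomials of $\Phi_\mu$ is $\lesssim1$. So Step~3 gives, for $\mu\in[0,1]\cup\{\infty\}$ and $r\in[0,m+1]$,
\[
\Phi_\mu(r,1,1,\rho,\beta)\lesssim1,\qquad\Phi_\mu(r,1,1,\rho,\beta)-\Phi_\mu(r,1,1,0,0)\lesssim L^{-1/4}.
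\]
In addition, $0\leq Q(\rho)-1\lesssim L^{-1/4}$. By \eqref{eq:aligned}, and a limit when $\mu=\infty$,
\[
\Phi_\mu(r,1,1,\rho,\beta)/Q(\rho)=\tr T(\mu,\varepsilon_L,r/\varepsilon_L)^k+2\tr T_0^k.
\]
These relations, \eqref{eq:constant}, and $|\tr T_0^k|\leq m$ yield \eqref{eq:trbound} and \eqref{eq:trsep}.
\end{proof}

We can now bound the curvature that a scheme with lifting $m$ is able to tolerate.

\begin{theorem}[Curvature bound]\label{t:curvature}
Let $L\geq(m+7)^2$. Suppose that a scheme with lifting $m$, $N$ calls, and stepsizes at least $\gamma\in(0,1]$ is exact and stable on $\cP^h_L$. Then its gap $\delta$ is positive and
\begin{align}\label{eq:main}
L\leq(2/\gamma)^{CN}\,\delta^{-4(m+1)},
\end{align}
where $C$ depends only on $m$.
\end{theorem}
\begin{proof}
By Lemma~\ref{l:count}, $\delta>0$ and $T(\infty,0,0)=I$. Choose $\mu_0\in[0,1]$ such that $T_0=T(\mu_0,0,0)$ satisfies $|\det(I-T_0)|=\delta$. Put $\lambda^*:=1/\varepsilon_L+m\mu_0\leq L$ and
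\[
X:=T(\infty,\varepsilon_L,\lambda^*),\qquad Y:=T(\mu_0,\varepsilon_L,\lambda^*).
\]

We first show that $1$ is an eigenvalue of $Y$. For $0\leq\lambda<\lambda^*$, consider the test instance
\[
f_i(x)=\frac{\mu_0}2\|x\|^2,\qquad g(x)=\frac{\|x\|^2}{2\varepsilon_L}-x_1,\qquad\uh(x)=\frac\lambda2\|x\|^2,
\]
whose minimizer is $e_1/(\lambda^*-\lambda)$. On each coordinate, the iteration is affine with linear part $T(\mu_0,\varepsilon_L,\lambda)$, and both the iteration and the output are polynomial in $\lambda$. If $I-Y$ were invertible, the fixed point and its output would stay bounded as $\lambda\uparrow\lambda^*$. This contradicts exactness.

Next, apply \eqref{eq:trsep} with $r=\varepsilon_L\lambda^*\leq m+1$, once for $\mu=\infty$ and once for $\mu=\mu_0$. Subtraction eliminates $v_k(r)$ and leaves
\[
\tr(X\oplus T_0)^k-\tr(Y\oplus I)^k\lesssim L^{-1/4}\qquad(k=1,\dots,2m).
\]
Both traces are $\lesssim1$ by Lemma~\ref{l:trace}. Write $\chi_M(t):=\det((1+t)I-M)$. By Newton's identities, the coefficients of $\chi_M$ for a $2m\times2m$ matrix $M$ are fixed polynomials in $\tr M,\dots,\tr M^{2m}$. Hence all coefficients of
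\[
E(t):=\chi_X(t)\chi_{T_0}(t)-\chi_Y(t)\,t^m
\]
are $\lesssim L^{-1/4}$. Since $\chi_Y(0)=0$, we have, as formal power series,
\begin{align}\label{eq:congruence}
\chi_X\equiv E/\chi_{T_0}\pmod{t^{m+1}}.
\end{align}
The eigenvalues of $T_0$ lie in the closed unit disc. So the coefficients of $\chi_{T_0}$, including $|\chi_{T_0}(0)|=\delta$, are bounded in terms of $m$. The coefficients of $1/\chi_{T_0}$ up to degree $m$ are therefore $\lesssim\delta^{-m-1}$. But $\chi_X$ is monic of degree $m$. Comparing the coefficients of $t^m$ in \eqref{eq:congruence} gives $1\lesssim L^{-1/4}\delta^{-m-1}$, which is \eqref{eq:main}.
\end{proof}

\begin{theorem}[Divergence without the extra vector]\label{t:diverge}
Suppose that a scheme with lifting $d\leq m$ is exact on $\cP$. Then there is a test instance in which $f_1,\dots,f_m,g,\uh$ are finite convex quadratic forms and on which the states grow exponentially from every starting state outside a proper subspace.
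\end{theorem}
\begin{proof}
Lemma~\ref{l:count} gives $d=m$. The numbers $N$, $\gamma$, and $\delta>0$ are fixed, so \eqref{eq:main} fails for large $L$. In the proof of \eqref{eq:main}, stability was used only for instances \eqref{eq:family} satisfying \eqref{eq:admissible}. One of these must therefore have an iteration matrix with spectral radius greater than one. Replace $\iota_{\R b}$ in it by $\frac M2\dist(\cdot,\R b)^2$. As $M\to+\infty$, the proximity operators converge to the original ones, so the spectral radius exceeds one for large $M$. For large $M$ the objective is also strongly convex, since its restriction to $\R b$ is positive definite.
\end{proof}

\begin{remark}[Scope of the lower bound]
\begin{enumerate}
\item One period of a periodic method is a scheme in the sense of Definition~\ref{d:scheme}. Periodic stepsizes therefore do not help, and a convergent method cannot compress its state to $m$ vectors even once per period. The storage used within an iteration is unrestricted.
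\item The mode of access matters. If the gradients of the $f_i$ can be evaluated, they can be absorbed into $\bar h$, and the method of \cite{AN} needs one vector. Methods that apply a proximity operator to the concave part, as in \cite{PDAS}, or that use vanishing stepsizes, as in \cite{AS}, are outside our model.
\end{enumerate}
\end{remark}

\section{Schemes attaining the bounds}\label{sec:upper}

Put $\Lambda:=m+\ell$. Under Assumption~\ref{a:standing}, $F$ is bounded below and $\uh$ has an affine minorant. Hence $\prox_{tg}$ has nonempty values for $0<t<1/\Lambda$. Also, $\prox_{\gamma f_i}$ is single-valued for $0<\gamma<1$, and $x=\prox_{\gamma f_i}(z)$ is equivalent to $z=x+\gamma\nabla f_i(x)$.

For the class $\cP$, we combine the DRFDR with the usual product space reformulation.

\begin{proposition}[Lifting $m+1$ on $\cP$]\label{p:DRFDR}
Let $0<t<1/(2\Lambda)$, and let $\hat x$ and $\hat z$ denote the averages of $x^1,\dots,x^m$ and $z^1,\dots,z^m$. The frugal scheme with state $(y,z^1,\dots,z^m)$ and output $y^+$ given by
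\begin{align*}
x^i&=\prox_{mtf_i}(z^i),\qquad v\in\partial\uh(y),\\
y^+&\in\prox_{tg}\big(2\hat x-\hat z-t\nabla\bar h(\hat x)+tv\big),\qquad (z^i)^+=z^i+y^+-x^i
\end{align*}
is convergent on $\cP$.
\end{proposition}
\begin{proof}
We use the following case of \cite[Theorem~3.8]{DPT}. Suppose that $f$ has a $\kappa$-Lipschitz gradient with $\kappa>0$, that $g,\bar h,\uh$ are as in Assumption~\ref{a:standing}, and that the objective is coercive. If $\theta=\eta=1$ and the stepsize $t$ satisfies $2\kappa(\kappa+\ell)t^2+(\kappa+\ell)t<1$, then the iterates of \eqref{eq:DRFDR} are bounded, their successive differences tend to zero, and each cluster point $y$ of $(y_n)$ satisfies $0\in\partial(f+g+\bar h)(y)-\partial\uh(y)$.

Give $\cH^m$ the inner product $\frac1m\sum_i\langle x^i,u^i\rangle$. Apply the result to $\sum_if_i(x^i)$, for which $\kappa=m$, to the function equal to $g$ on the diagonal and $+\infty$ elsewhere, and to $\bar h(\hat x)$ and $\uh(\hat x)$. Then \eqref{eq:DRFDR} is the stated scheme, and the stepsize condition holds. Averaging the components of the limiting inclusion shows that the cluster points are critical for \eqref{eq:prob}.
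\end{proof}

When $\uh$ is smooth, we can discard $y$ after driving the points $\prox_{\gamma f_i}(z^i)$ close to it. The analysis is the usual descent argument for an inexact forward-backward method; compare \cite{ABS}.

\begin{algorithm}[Lifting $m$, smooth concave part]\label{alg:inner}
\leavevmode
\begin{description}
\item[Step 1.] Choose $z_0\in\cH^m$, $\gamma\in(0,\frac14]$, and an integer $K\geq1$. Put $t=1/(2\Lambda)$ and $n=0$.
\item[Step 2.] Compute $x_n^i=\prox_{\gamma f_i}(z_n^i)$ for each $i$, and output
\[
y_n\in\prox_{tg}\Big(x_n^1-\frac t\gamma\sum_{i=1}^m(z_n^i-x_n^i)-t\nabla\bar h(x_n^1)+t\nabla\uh(x_n^1)\Big).
\]
\item[Step 3.] Obtain $z_{n+1}^i$ by applying $z\mapsto z+y_n-\prox_{\gamma f_i}(z)$ to $z_n^i$ a total of $K$ times. Increase $n$ by one and return to Step~2.
\end{description}
\end{algorithm}

\begin{proposition}\label{p:inner}
Algorithm~\ref{alg:inner} has $N=mK+3$ calls and gap $\delta\geq1$, and it is exact on $\cP$. If $L\geq1$ and $(2\gamma)^K\leq1/(24L)$, then it is convergent on $\cP^h_L$.
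\end{proposition}
\begin{proof}
The first application in Step~3 reuses $x_n^i$, which gives the value of $N$. We have $T(0,0,0)=0$, so $\delta\geq1$. If $x$ and $x'$ are the proximal points before and after one application in Step~3, then $x'-y_n=\gamma(\nabla f_i(x)-\nabla f_i(x'))$. Thus $\|x'-y_n\|\leq2\gamma\|x-y_n\|$. With $\tau:=(2\gamma)^K<1$, it follows that
\begin{align}\label{eq:contract}
\|x_{n+1}^i-y_n\|\leq\tau\|x_n^i-y_n\|.
\end{align}
At a fixed point, \eqref{eq:contract} gives $x^i=y$, and Step~2 shows that $y$ is critical. Conversely, the minimizer $y$ of a test instance yields the fixed point $z^i=y+\gamma\nabla f_i(y)$. This proves exactness.

Now take an instance in $\cP^h_L$. Let $S:=\sum_if_i+\bar h-\uh$, $r_n:=\max_i\|x_{n+1}^i-y_n\|$, and $\Delta_n:=\|y_{n+1}-y_n\|$. By \eqref{eq:contract}, $r_{n+1}\leq\tau(r_n+\Delta_n)$. Step~2 reads
\begin{align}\label{eq:inexact}
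y_{n+1}\in\prox_{tg}\big(y_n-t\nabla S(y_n)+te_n\big),\qquad\|e_n\|\leq(3\Lambda+L)r_n.
\end{align}
Since $\uh$ is convex, $S(y_{n+1})\leq S(y_n)+\langle\nabla S(y_n),y_{n+1}-y_n\rangle+\frac\Lambda2\Delta_n^2$. Comparing $y_{n+1}$ with $y_n$ in \eqref{eq:inexact}, and writing $M:=(3\Lambda+L)^2/\Lambda$, we obtain
\[
F(y_{n+1})\leq F(y_n)-\frac\Lambda2\Delta_n^2+\|e_n\|\Delta_n\leq F(y_n)-\frac\Lambda4\Delta_n^2+Mr_n^2.
\]
The bound $\tau\leq1/(24L)$ implies $4M\tau^2\leq\Lambda/8$ and $4\tau^2\leq1/2$. Hence $V_n:=F(y_n)+2Mr_n^2$ satisfies
\[
V_{n+1}\leq V_n-\frac\Lambda8\Delta_n^2-\frac M2r_n^2.
\]
By coercivity, $(y_n)$ is bounded and $\Delta_n,r_n\to0$. Since $z_n^i=x_n^i+\gamma\nabla f_i(x_n^i)$, the states are bounded and their differences tend to zero. The graph of $\prox_{tg}$ is closed because $g$ is lower semicontinuous. So each cluster point $y$ of $(y_n)$ lies in $\prox_{tg}(y-t\nabla S(y))$ and is critical.
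\end{proof}

When $g$ is smooth, we evaluate it first and linearize $\uh$ at its proximal point. For $m=1$, the following scheme is the Davis--Yin splitting with the roles of $f$ and $g$ exchanged.

\begin{algorithm}[Lifting $m$, smooth $g$]\label{alg:smoothg}
\leavevmode
\begin{description}
\item[Step 1.] Choose a state $(z,w^1,\dots,w^{m-1})\in\cH^m$ and $\gamma>0$.
\item[Step 2.] Output $y=\prox_{\gamma g}(z)$, take $v\in\partial\uh(y)$, and compute
\[
w^m=v-\nabla\bar h(y)-\frac{z-y}\gamma-\sum_{i<m}w^i,\qquad x^i=\prox_{\gamma f_i}(y+\gamma w^i)\quad(1\leq i\leq m).
\]
\item[Step 3.] Set $z^+=z+\sum_{i=1}^m(x^i-y)$ and $(w^i)^+=w^i+(y-x^i)/\gamma$ for $i<m$. Return to Step~2 with this state.
\end{description}
\end{algorithm}

\begin{proposition}\label{p:smoothg}
Let $L\geq1$. For all sufficiently small $\gamma$, depending only on $m$, $\ell$, and $L$, Algorithm~\ref{alg:smoothg} is convergent on $\cP^g_L$.
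\end{proposition}
\begin{proof}
Let $\gamma\leq1/(2L)$, so that all proximity operators are single-valued and $z=y+\gamma\nabla g(y)$. The constants in $O(\cdot)$ below depend only on $m,\ell,L$. Put
\[
\xi:=\sum_{i=1}^m\nabla f_i(y)+\nabla g(y)+\nabla\bar h(y)-v,\qquad e^i:=w^i-\nabla f_i(y),\qquad a:=\sum_{i<m}\|e^i\|.
\]
The definition of $w^m$ gives $\sum_{i=1}^me^i=-\xi$, and so $\sum_{i=1}^m\|e^i\|\leq\|\xi\|+2a$. From $x^i-y=\gamma e^i-\gamma(\nabla f_i(x^i)-\nabla f_i(y))$, we get
\[
\|x^i-y\|\leq2\gamma\|e^i\|,\qquad\|x^i-y-\gamma e^i\|\leq2\gamma^2\|e^i\|.
\]
Thus $z^+-z=-\gamma\xi+O(\gamma^2(\|\xi\|+a))$. Since $y^+-y=z^+-z-\gamma(\nabla g(y^+)-\nabla g(y))$, the same expansion holds for $y^+-y$. Moreover, $(w^i)^+=\nabla f_i(x^i)$, so $a^+\leq\sum_{i<m}\|x^i-y^+\|=O(\gamma(\|\xi\|+a))$. Convexity of $\uh$ gives
\[
F(y^+)\leq F(y)+\langle\xi,y^+-y\rangle+\frac{\Lambda+L}2\|y^+-y\|^2.
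\]
Combining these estimates,
\[
F(y^+)+(a^+)^2\leq F(y)-\gamma\|\xi\|^2+O\big(\gamma^2(\|\xi\|^2+a^2)\big).
\]
For small $\gamma$, the quantity $F(y)+a^2$ therefore decreases by at least $\frac\gamma2\|\xi\|^2+\frac12a^2$ in each iteration. Hence the outputs are bounded and $\xi,a\to0$. The estimates above then show that the states are bounded and that their differences tend to zero. The cluster points are critical because $\xi\to0$ and $\partial\uh$ has a closed graph.
\end{proof}

We can now state the two sharp results.

\begin{theorem}[Minimal lifting]\label{t:lifting}
The least lifting of a scheme that is convergent on $\cP$ is $m+1$. For each $L\geq1$, the least lifting of a scheme that is convergent on $\cP^h_L$, or on $\cP^g_L$, is $m$. All three values are attained by frugal schemes. In particular, for $m=1$, the DRFDR has minimal lifting.
\end{theorem}
\begin{proof}
The lower bounds follow from Lemma~\ref{l:conv}, Lemma~\ref{l:count}, and Theorem~\ref{t:diverge}. The upper bounds follow from Proposition~\ref{p:DRFDR}, Proposition~\ref{p:inner} with $K=1$ and $\gamma=1/(48L)$, and Proposition~\ref{p:smoothg}.
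\end{proof}

\begin{theorem}[Cost of saving one vector]\label{t:calls}
Let $L\geq1$, $0<\gamma\leq1/(4\Lambda)$, and $\delta_0\in(0,1]$. Let $N^*$ be the least number of calls of a scheme that has lifting $m$, stepsizes at least $\gamma$, and gap at least $\delta_0$, and that is convergent on $\cP^h_L$. Then
\[
c_1\Big(1+\frac{\log L}{\log(1/\gamma)}\Big)\leq N^*\leq c_2\Big(1+\frac{\log L}{\log(1/\gamma)}\Big),
\]
where $c_1,c_2>0$ depend only on $m$ and $\delta_0$.
\end{theorem}
\begin{proof}
For the upper bound, use Proposition~\ref{p:inner} with $K=\lceil\log(24L)/\log(1/(2\gamma))\rceil$, noting that $t\geq\gamma$ and $\log(1/(2\gamma))\geq\frac12\log(1/\gamma)$. For $L<(m+7)^2$, the lower bound follows from $N^*\geq1$. For larger $L$, Lemma~\ref{l:conv} and Theorem~\ref{t:curvature} give
\[
\log L\leq CN^*\log(2/\gamma)+4(m+1)\log(1/\delta_0).
\]
Since $\gamma\leq1/4$ and $N^*\geq1$, the right-hand side is at most a constant times $N^*\log(1/\gamma)$.
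\end{proof}

\begin{remark}[Comparison with the DRFDR]
By \eqref{eq:main}, a family of convergent schemes with lifting $m$ and a bounded number of calls must have its smallest stepsize or its gap decay at least like a negative power of $L$. If both stay bounded away from zero, it needs order $\log L$ calls. With one more vector, the scheme of Proposition~\ref{p:DRFDR} uses $m+3$ calls and stepsizes that do not depend on $\uh$ at all.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Among schemes with fixed coefficients that access the $f_i$ and $g$ by proximity operators and the concave part by subgradients, the memory of the DRFDR cannot be reduced. The extra vector is required for stability, even on strongly convex problems, although the fixed points can be encoded without it. When the concave part is smooth, it can be traded for a number of calls that is logarithmic in the Lipschitz constant, and under our nondegeneracy conditions no smaller order is possible. We leave open whether the bound $m+1$ persists for schemes that use both subgradients and proximity operators of $\uh$.

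\end{document}
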